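# How Large Can the Uncertainty Set Be? A Sharp Threshold for Estimating Social Interactions from One Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the true interaction effect in a linear spatial autoregressive model can be estimated from one cross-section of $n$ units if the network is only known to lie in an uncertainty set. Each unit has at most $d$ candidate peers, the links and their weights are unknown, and the errors may be arbitrarily dependent. One regressor is randomly assigned from a distribution with infinitely many support points. We prove that a uniformly consistent estimator exists if and only if $d=n^{o(1)}$. When $d=n^\gamma$, the minimax error does not vanish, but is asymptotically at most a constant multiple of $\gamma$. If each unit has at most $s$ true peers, the sample size needed for consistency lies between $d^{s-1}$ and $d^{s+1}$. The impossibility results hold even with independent and identically distributed errors and an exogenous network.

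## 1 Introduction

Researchers who study social interactions usually know who could influence whom much better than they know who does. School records identify a student's classmates but not her friends, and a map identifies nearby counties but not the strength of their connections. An estimate of the interaction effect is therefore typically based on a matrix that is wrong in many entries.

Existing consistent methods compensate with other information about the network. Boucher and Houndetoungan (2025) use an estimable model of link formation. Lewbel, Qu and Tang (2023, 2024, 2025) treat, respectively, many small networks, asymptotically negligible errors, and randomly misclassified links. Hayes and Levin (2026) and Li, de Paula and Wang (2026) denoise a measured network with low-rank or sparse structure, and Niu and Xu (2026) take the weights to be a parametric function of observed distances. Blume, Brock, Durlauf and Jayaraman (2015) and de Paula, Rasul and Souza (2025) start from the whole reduced-form matrix, whose estimation requires many observations of the same network. In short panels, Boot and Juodis (2026) test for the absence of interactions without recovering the network.

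Hoshino (2026) asks what can be done without such information. In that framework, the researcher specifies an *uncertainty set* of pairs, inside which the observed network may be arbitrarily wrong. The proposed network-adjusted GMM estimator converges to a pseudo-true value, and its distribution theory under general misspecification assumes that each unit's uncertainty set has bounded size. This leaves two questions. Can the true parameter be recovered from the uncertainty set alone? If so, how large may the set be?

We answer both questions when one regressor is randomized and the interaction matrix is row-normalized. The true parameter is uniformly consistently estimable exactly when each unit's peers can be narrowed down to $n^{o(1)}$ candidates. No link needs to be observed, and no model of the network or its errors is needed. Above this threshold, no estimator is uniformly consistent. Sparsity of the true network moves the threshold to a power of $n$: with $s$ peers among $d$ candidates, the required sample size is $d^{s}$ up to one factor of $d$. To our knowledge, these results have no counterpart in the earlier literature.

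The closest identification result is that of Masten (2018), who studies simultaneous equations with random coefficients, mainly in two-equation systems and linear-in-means groups. In the literature on interference, average direct and total effects are estimable with little network information (Sävje, Aronow and Hudgens, 2021; Cortez-Rodriguez, Eichhorn and Yu, 2023). These reduced-form effects do not determine the interaction parameter. Indeed, they coincide across the models in our lower bound.

Several of our tools are borrowed. The moments of random coefficients are recovered in the spirit of Beran and Hall (1992), and polynomial approximation of a functional is used as in Lepski, Nemirovski and Spokoiny (1999). The series we use is the linear case of Abhyankar's inversion formula (see Bass, Connell and Wright, 1982). The lower bound leads to a broken-sample problem (Bai and Hsing, 2005), which we handle with the blanket decomposition of Balle, Bell, Gascón and Nissim (2019). We prove the versions that we need.

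**Paper Outline.** Section 2 describes the model and states the main theorem. Section 3 constructs the estimator. It shows that a row of the network can be approximated using a small block of the reduced form, and that certain weighted averages over blocks are estimable even though no individual block is. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** Let $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $M_{CD}$ is the submatrix with rows in $C$ and columns in $D$. Absolute values and inequalities of matrices are entrywise. For a multi-index $\nu$, we write $u^\nu=\prod_a u_a^{\nu_a}$, $|\nu|=\sum_a\nu_a$ and $\nu!=\prod_a\nu_a!$. Positive constants $c$ may change between occurrences and may depend on the fixed quantities in Section 2.1. They never depend on $n$, $d$ or the network. In the statements of results, subscripts indicate further dependence.

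## 2 The Critical Size of the Uncertainty Set

### 2.1 Setup

The outcomes follow the spatial autoregressive (SAR) model
$$
Y_i=\alpha_0\sum_{j\ne i}G_{ij}Y_j+\beta_0X_i+\varepsilon_i,\qquad i\in[n],
$$
and the target is $\theta_0=(\alpha_0,\beta_0)^\top$. The researcher observes $X$, $Y$, an uncertainty set $\mathcal U$ of ordered pairs of distinct units, and possibly a matrix $G^{\mathrm{obs}}$. We include the observed links in $\mathcal U$, so that both $G$ and $G^{\mathrm{obs}}$ vanish outside it. The candidate peers of $i$ are $\mathcal U(i)=\{j:(i,j)\in\mathcal U\}$. We condition on $G$, $G^{\mathrm{obs}}$ and $\mathcal U$ throughout.

Fix a known distribution $F$ and known constants $\kappa\in(0,1)$, $0<\underline\beta<\bar\beta$, $\bar c>1$ and $\sigma>0$.

**Assumption 2.1 (Random assignment).** The $X_i$ are IID with distribution $F$ and are independent of $\varepsilon=(\varepsilon_i)_{i\in[n]}$. The support of $F$ is an infinite set, and $\mathbb E e^{a_0|X_1|}<\infty$ for some $a_0>0$.

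**Assumption 2.2 (Errors).** $\mathbb E e^{|\varepsilon_i|/\sigma}\le2$ for every $i$.

**Assumption 2.3 (Interactions).** $|\alpha_0|\le\kappa$ and $\underline\beta\le\beta_0\le\bar\beta$. The matrix $G$ is nonnegative, its rows sum to one, and $\bar M=(I-|\alpha_0|G)^{-1}$ satisfies $\|\bar M\|_1\le\bar c$.

**Assumption 2.4 (Size of the uncertainty set).** Each unit has at most $d$ candidates and is a candidate of at most $d$ units.

The regressor may be bounded or integer-valued. The errors need not be centered, independent or identically distributed. They can therefore absorb group effects, selection into the network, and other covariates together with their contextual effects. The essential restrictions are that $X$ is unrelated to the network and the errors, and that it has no contextual effect of its own. For $\alpha_0\ge0$, the bound on $\bar M$ is the usual column-sum condition for SAR models.

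Let $\mathcal P_n(d)$ be the class of all models, including the choice of $\mathcal U$ and $G^{\mathrm{obs}}$, that satisfy these assumptions. Let $\mathcal P_n(d,s)$ be the subclass in which each row of $G$ has at most $s$ nonzero entries. The minimax risk is
$$
\mathcal R_n(d)=\inf_{\hat\alpha}\ \sup_{\mathcal P_n(d)}\mathbb E|\hat\alpha-\alpha_0|,
$$
where the infimum is over all functions of the observed data. We define $\mathcal R_n(d,s)$ in the same way.

### 2.2 Main result

**Theorem 2.1.** Let $1\le d_n<n$.

(i) $\mathcal R_n(d_n)\to0$ if and only if $\log d_n/\log n\to0$.

(ii) If $d_n=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)$, then
$$
0<\liminf_{n\to\infty}\mathcal R_n(d_n)\le\limsup_{n\to\infty}\mathcal R_n(d_n)\le c\gamma .
$$

(iii) For fixed $s\ge2$, $\mathcal R_n(d_n,s)\to0$ if $d_n^{\,s+1}=o(n)$, and only if $d_n^{\,s-1}=o(n)$.

(iv) If $d_n\to\infty$, then $\sqrt n\,\mathcal R_n(d_n,2)\to\infty$.

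The same statements hold for the estimation of $\beta_0$.

To see where the difficulty lies, write $M=(I-\alpha_0G)^{-1}$ and $B=\beta_0M$, so that
$$
Y=BX+M\varepsilon .
$$
Every row of $B$ sums to the total effect $\vartheta_0=\beta_0/(1-\alpha_0)$, which is comparatively easy to estimate. To obtain $\alpha_0$, we also need $\beta_0$. The own effect $B_{ii}$ differs from $\beta_0$ because it includes feedback along every closed walk through $i$. This feedback must be removed without knowing any of the walks.

## 3 Estimation below the Threshold

### 3.1 Recovering a row of the network from a small block

A *$k$-block with root $i$* is a set $C$ consisting of $i$ and $k\ge0$ members of $\mathcal U(i)$. The root is part of the definition of the block. We list the root first and the other members in increasing order.

Let $t(C)=(t_0,\dots,t_k)^\top$ be the transposed first row of $B_{CC}^{-1}$. Thus, $t(C)^\top Y_C$ responds one-for-one to $X_i$ and does not respond to the other regressors in $C$. Let $\bar t(C)\in\mathbb R^n$ be this vector placed on $C$ and padded with zeros.

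If $C$ contains all the peers of $i$, then $\beta_0\bar t(C)$ is the $i$-th row of $I-\alpha_0G$. We need to recognize from $t(C)$ alone when this is nearly true. For a penalty $\rho>0$, define a score and a weight by
$$
\Psi(t)=\frac{|t_1|+\dots+|t_k|}{t_0}-\rho k,\qquad
w(C)=\frac{t_1^2\cdots t_k^2}{\det B_{CC}} .
$$
Let $\Psi_i^*$ be the largest score among blocks of all sizes with root $i$. Let $s_i$ be the number of true peers of $i$, and put
$$
\mathcal T_k=[(1-\kappa)/\bar\beta,\ 2/\underline\beta]\times[-1/\underline\beta,\ 1/\underline\beta]^k .
$$

**Lemma 3.1.** Suppose that Assumption 2.3 holds, and fix a root $i$.

(i) For every $k$-block, $\det B_{CC}>0$ and $t(C)\in\mathcal T_k$. The weights of the $k$-blocks sum to at most $c_k$.

(ii) If $\Psi(t(C))\ge\Psi_i^*-\rho$, then $\max_{j\in[n]}|\beta_0\bar t_j(C)-(I-\alpha_0G)_{ij}|\le c\rho$.

(iii) A block that attains $\Psi_i^*$ has $k\le\min\{1/\rho,s_i\}$ and $w(C)\ge c_\rho$.

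The lemma does not require a sparse network. A unit may have many weak links, but the column-sum condition makes their combined feedback small.

### 3.2 Moment conditions for averages over blocks

With one observation per unit, $t(C)$ cannot be consistently estimated for any given block. Consider instead
$$
\Lambda_k(\varphi)=\frac1n\sum_{k\text{-blocks }C}w(C)\,\varphi(t(C)),
$$
where the sum runs over all roots.

**Proposition 3.1.** Let $k\ge0$ and $\tau>0$, and let $\varphi$ be continuous on $\mathcal T_k$. There is a polynomial $Q$ in $2(k+1)$ variables, not depending on $n$ or $d$, such that
$$
\hat\Lambda_k(\varphi)=\frac1n\sum_{k\text{-blocks }C}Q(X_C,Y_C)
$$
satisfies, uniformly over $\mathcal P_n(d)$,
$$
|\mathbb E\hat\Lambda_k(\varphi)-\Lambda_k(\varphi)|\le\tau,\qquad
\operatorname{Var}\hat\Lambda_k(\varphi)\le c_{k,\varphi,\tau}\frac{d^{k+1}}{n}.
$$

Both parts of the weight are used in the proof. The determinant is a Jacobian, and including it makes every term of a certain power series unbiasedly estimable. The product $t_1^2\cdots t_k^2$ suppresses blocks whose members are only weakly connected to the root. As a result, the bias bound is free of $d$, although a root may have of order $d^k$ blocks.

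### 3.3 The estimator

Choose an integer $K\ge1$, a penalty $\rho\in(0,1]$ and a large constant $L$. For a function $\psi$ of $t$, define
$$
\Lambda[\psi]=\sum_{k=0}^K\Lambda_k(e^{L\Psi}\psi).
$$
Define $\hat\Lambda[\psi]$ likewise, using Proposition 3.1 with $\tau=\rho/(K+1)$. The factor $e^{L\Psi}$ concentrates the weight on blocks whose score is nearly maximal for their root. Put
$$
\hat r[\psi]=\frac{\hat\Lambda[\psi]}{\max\{\hat\Lambda[1],\ (1-\kappa)/\bar\beta\}},
$$
and let $1/\hat\beta$ be the projection of $\hat r[t_0]$ onto $[1/\bar\beta,1/\underline\beta]$.

For the total effect, we use a neighborhood estimator of the type in Cortez-Rodriguez et al. (2023). Let $R=\lfloor(K+1)/2\rfloor$. Let $\mathcal N(i)$ consist of $i$ and the units reachable from $i$ in at most $R$ steps along $\mathcal U$. Let $\hat\vartheta$ be the projection of
$$
\frac1n\sum_{i\in[n]}\sum_{j\in\mathcal N(i)}Y_i\,\frac{X_j-\mathbb EX_1}{\operatorname{Var}X_1} \tag{3.1}
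$$
onto $[\underline\beta/2,\bar\beta/(1-\kappa)]$. Our two estimators of the interaction effect are
$$
\hat\alpha=1-\hat\beta/\hat\vartheta,\qquad \tilde\alpha=1-\hat\beta\,\hat r[\mathbf 1^\top t].
$$

**Theorem 3.1 (Upper bound).** There is a choice of $L=L(K,\rho)$ for which the following hold.

(i) With $\rho=1/K$,
$$
\sup_{\mathcal P_n(d)}\mathbb E\big(|\hat\alpha-\alpha_0|+|\hat\beta-\beta_0|\big)\le\frac cK+c_K\sqrt{\frac{d^{K+1}}n}.
$$

(ii) With $K=s$ and any $\rho\in(0,1]$,
$$
\sup_{\mathcal P_n(d,s)}\mathbb E\big(|\tilde\alpha-\alpha_0|+|\hat\beta-\beta_0|\big)\le cs\rho+c_{s,\rho}\sqrt{\frac{d^{s+1}}n}.
$$

**Remark 3.1 (Inference).** The bounds involve no unknown feature of the network. When $d_n=n^{o(1)}$, letting $K$ grow slowly enough and applying Markov's inequality gives confidence intervals for the true $\alpha_0$ with uniform coverage and vanishing length.

**Remark 3.2 (Unknown $F$).** For fixed tuning constants, the statistics above have $O(d^K)$ terms per unit. Their coefficients are smooth functions of finitely many moments of $F$. Using sample moments changes the estimators by $O_P(d^Kn^{-1/2})$, which is negligible when $d=n^{o(1)}$.

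## 4 Impossibility above the Threshold

**Theorem 4.1 (Lower bound).** For every integer $\ell\ge2$ and all $2\ell(\ell+1)\le d<n$,
$$
\mathcal R_n(d,\ell)\ge c_\ell\min\Big\{1,\sqrt{d^{\ell-1}/n}\Big\}.
$$
The same bound holds for the minimax risk over the models in $\mathcal P_n(d)$ with $\alpha_0>0$. Both bounds also hold for the estimation of $\beta_0$.

In the models used in the proof, the errors are IID logistic and $G$ is doubly stochastic. The uncertainty set consists of all pairs within known clusters, such as schools or villages. The proof does not use the infinite support of $F$, so the lower bound also covers binary treatments.

**Example 4.1 (Hidden cycles).** Let $\pi$ be a permutation whose cycles all have length $h$. Suppose that $Y_i=V_i-\eta V_{\pi(i)}$, where $V_i$ is $X_i$ plus noise. A telescoping sum gives
$$
Y_i=-\sum_{r=1}^{h-1}\eta^rY_{\pi^r(i)}+(1-\eta^h)V_i .
$$
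This is a SAR model with $\alpha_0=-(\eta+\dots+\eta^{h-1})$ and $\beta_0=1-\eta^h$. The parameters depend on $h$. Yet for every $h$, each unit has own effect one and receives a single spillover of size $-\eta$. To distinguish $h=\ell$ from $h=\ell+1$, one must look at $\ell$ units jointly. There are of order $n$ relevant $\ell$-tuples, hidden among of order $nd^{\ell-1}$ candidates.

The proof makes this comparison rigorous for all estimators. It also adds a within-group average to obtain models with positive interaction effects.

## 5 Conclusion

With one randomized regressor, an uncertainty set suffices to recover the true SAR parameter from a single cross-section exactly when it leaves $n^{o(1)}$ candidates per unit. With $s$ true peers per unit, the critical number of candidates is between $n^{1/(s+1)}$ and $n^{1/(s-1)}$.

Several questions are not settled here. Our estimator establishes what is attainable, but its constants are large, and we do not claim that it performs well in moderate samples. We have not determined the optimal rate below the threshold, the exact exponent for sparse networks, or whether the bound $c\gamma$ is tight. The upper bound does not cover finitely supported regressors. Finally, the lower bound uses unequal link weights, so the threshold may differ if all of a unit's peers are known to carry equal weight.

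# Appendix

## A Technical Appendix

Write $A=\alpha_0G$. We repeatedly use $|M|\le\bar M$, $\|\bar M\|_\infty\le(1-\kappa)^{-1}$ and $\|\bar M\|_1\le\bar c$.

### A.1 Proof of Lemma 3.1

The weight of a walk is the product of the entries of $A$ along it. For $C\subseteq[n]$, let $H^C_{jl}$ be the total weight of the walks of positive length from $j$ to $l$ with no interior vertex in $C$. The sum converges absolutely, and
$$
|H^C|\le\bar M-I,\qquad \sum_{l\in C}|H^C_{jl}|\le|\alpha_0|,\qquad M_{CC}^{-1}=I-H^C_{CC}. \tag{A.1}
$$
The second relation holds because the probabilities of first entering $C$ at $l$, under the Markov chain $G$, sum to at most one. The third is the Schur complement formula.

Splitting a walk at its first interior visit to $j\notin C$ gives
$$
H^C_{il}=H^{C\cup\{j\}}_{il}+H^{C\cup\{j\}}_{ij}H^C_{jl}. \tag{A.2}
$$
Now let $C$ be a block with root $i$. A walk of length at least two that is counted in $H^C_{il}$ takes its first step into $\mathcal U(i)\setminus C$. Splitting it at its last interior visit to this set gives
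$$
H^C_{il}=A_{il}+\sum_{j\in\mathcal U(i)\setminus C}H^C_{ij}\,H^{\mathcal U(i)\cup\{i\}}_{jl}. \tag{A.3}
$$

**Part (i).** By (A.1), $\beta_0\bar t_j(C)=\mathbf 1\{j=i\}-H^C_{ij}$ for $j\in C$. Hence $t(C)\in\mathcal T_k$ and $\sum_a|t_a|\le2/\underline\beta$. The real matrix $H^C_{CC}$ has spectral radius at most $\kappa$, so
$$
\{(1-\kappa)/\bar\beta\}^{k+1}\le1/\det B_{CC}\le(2/\underline\beta)^{k+1}. \tag{A.4}
$$
For $j\ne i$, we have $|\bar t_j(C)|\le\bar M_{ij}/\underline\beta$. The sum of the weights is therefore at most a constant depending on $k$ times $(\sum_j\bar M_{ij}^2)^k$, which is bounded.

**The effect of adding one unit.** Write
$$
N(C)=\sum_{l\in C\setminus\{i\}}|H^C_{il}|,\qquad D(C)=1-H^C_{ii},\qquad \Phi(C)=N(C)/D(C).
$$
The score of $C$ is $\Phi(C)-\rho k$. By (A.1), $D(C)\in[1-\kappa,1+\kappa]$ and $N(C)\le|\alpha_0|-|H^C_{ii}|\le|\alpha_0|D(C)$. Thus $0\le\Phi(C)\le|\alpha_0|$.

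Let $j\in\mathcal U(i)\setminus C$, $C^+=C\cup\{j\}$ and $x=|H^{C^+}_{ij}|$. By (A.2),
$$
|N(C^+)-N(C)-x|\le x\sum_{l\in C\setminus\{i\}}|H^C_{jl}|,\qquad |D(C^+)-D(C)|\le x|H^C_{ji}|.
$$
It follows from these bounds and (A.1) that
$$
D(C^+)\{\Phi(C^+)-\Phi(C)\}=N(C^+)-N(C)-\Phi(C)\{D(C^+)-D(C)\}
$$
lies between $(1-\kappa)x$ and $(1+\kappa)x$. With $c_0=(1+\kappa)/(1-\kappa)$, we obtain
$$
c_0^{-1}|H^{C^+}_{ij}|\le\Phi(C^+)-\Phi(C)\le c_0|H^{C^+}_{ij}|. \tag{A.5}
$$

**Part (ii).** For each $j\in\mathcal U(i)\setminus C$, the hypothesis implies $\Phi(C^+)-\Phi(C)\le2\rho$. By (A.5) and (A.2) with $l=j$,
$$
|H^C_{ij}|=|H^{C^+}_{ij}|\,|1+H^C_{jj}|\le\frac{2c_0\rho}{1-\kappa}.
$$
Substituting this into (A.3) and using the column-sum bound gives
$$
|H^C_{il}-A_{il}|\le\frac{2\bar cc_0\rho}{1-\kappa}\quad\text{for every } l.
$$
This proves the claim for the coordinates in $C$. For $j\in\mathcal U(i)\setminus C$, the last two displays give $|A_{ij}|\le c\rho$. The remaining coordinates of both vectors are zero.

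**Part (iii).** The block $\{i\}$ has score zero and $\Phi<1$, so a maximizer has $k\le1/\rho$. The block consisting of $i$ and its true peers has $\Phi=|\alpha_0|$, the largest possible value, so a maximizer also has $k\le s_i$.

Removing a non-root member $j$ from a maximizer must lower $\Phi$ by at least $\rho$. By (A.5), $|\bar t_j(C)|\ge\rho/(c_0\bar\beta)$. Together with (A.4) and $k\le1/\rho$, this gives $w(C)\ge c_\rho$. ∎

### A.2 Proof of Proposition 3.1

Since $F$ has infinite support and finite moments, it has orthogonal polynomials $P_r$ of every degree $r\ge0$. We normalize them so that
$$
\mathbb E[P_r(X_1)X_1^{r'}]=\mathbf 1\{r'=r\}\quad\text{for }0\le r'\le r .
$$
For a block $C=(j_0,\dots,j_k)$, write $P_\nu(X_C)=\prod_aP_{\nu_a}(X_{j_a})$.

**Lemma A.1.** Suppose that $\nu_a>\mu_a$ for $a=1,\dots,k$. Then
$$
\mathbb E\operatorname{Var}\Big(\sum_{k\text{-blocks }C}Y_C^\mu P_\nu(X_C)\ \Big|\ \varepsilon\Big)\le c_{k,\mu,\nu}\,n\,d^{k+1}.
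$$

*Proof.* Write the variance as a sum of covariances over pairs of blocks $(C,C')$. Expand each factor $Y_j$ as $\sum_lM_{jl}V_l$, where $V_l=\beta_0X_l+\varepsilon_l$, and represent the choice of $l$ by an arrow $j\to l$.

Each resulting term is the product of $M_{jl}$ over its arrows, multiplied by $\operatorname{Cov}(\xi,\xi'\mid\varepsilon)$. Here $\xi$ is $P_\nu(X_C)$ times the product of $V_l$ over the arrows from the first block, and $\xi'$ is defined likewise. By Hölder's inequality, $\mathbb E|\operatorname{Cov}(\xi,\xi'\mid\varepsilon)|\le c$. The covariance is zero unless both of the following hold.

(a) Some unit occurs in both $\xi$ and $\xi'$, as a block member or as the head of an arrow.

(b) Every non-root member of one block that does not belong to the other block receives more arrows than it sends.

Condition (a) follows from independence. For (b), suppose that $j_a\in C\setminus C'$, with $a\ge1$, receives at most $\mu_a$ arrows. As functions of $X_{j_a}$, both $\xi$ and $\xi\xi'$ are then $P_{\nu_a}(X_{j_a})$ times a polynomial of degree less than $\nu_a$. Both have conditional mean zero. The case of $C'\setminus C$ is symmetric.

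Consider the undirected graph formed by the arrows on the block members and the arrow heads. In each component, the number of arrows sent equals the number received. A vertex outside $C\cup C'$ receives an arrow and sends none. By (b), every component must therefore contain a root or a member of $C\cap C'$. There are at most $k+2$ such vertices, and hence at most $k+2$ components.

By (a), the graph becomes connected once each root is joined to the other members of its block. These additional edges belong to $\mathcal U$. Consequently, there is a spanning tree consisting of arrows and at most $k+1$ edges of $\mathcal U$.

Group the terms by the pattern of equalities among their indices. The number of patterns depends only on $k$ and $\mu$. For each pattern, fix such a tree, bound the arrows outside it by $(1-\kappa)^{-1}$, and sum over the vertices starting from the leaves. An arrow contributes at most $\max\{\|\bar M\|_1,\|\bar M\|_\infty\}$, an edge of $\mathcal U$ contributes at most $d$, and the last vertex contributes $n$. ∎

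**Proof of Proposition 3.1.** Constants below may depend on $k$, $\varphi$ and $\tau$.

*Step 1: Reduction to monomials.* By Lemma 3.1(i), $|\Lambda_k(\varphi)|\le c_k\sup_{\mathcal T_k}|\varphi|$. By the Weierstrass theorem and linearity, it suffices to treat monomials $\varphi$. We may thus suppose that
$$
w(C)\varphi(t(C))=\frac{t(C)^q}{\det B_{CC}},\qquad q_a\ge2\ \text{ for } a\ge1 .
$$
Rescaling $Y$ by a known constant multiplies this quantity by a known constant. We may therefore also suppose that $\bar\beta\le1-\kappa$.

*Step 2: A convergent power series.* Let $\Delta=I-B_{CC}$. By (A.1), its eigenvalues have the form $1-\beta_0/(1-x)$ with $x\in\mathbb C$ and $|x|\le\kappa$. Since
$$
\Big|1-\frac{\beta_0}{1-x}\Big|^2=1-\frac{\beta_0\{2\operatorname{Re}(1-x)-\beta_0\}}{|1-x|^2}\le1-\frac{\underline\beta(1-\kappa)}4,
$$
its spectral radius is at most a constant $r_0<1$. Fix $z_0\in(1,1/r_0)$. With $e_0=(1,0,\dots,0)^\top$, define
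$$
v(z)=(I-z\Delta^\top)^{-1}e_0,\qquad f_C(z)=\frac{v(z)^q}{\det(I-z\Delta)}=\sum_{r\ge0}f_{C,r}z^r .
$$
Then $f_C(1)=w(C)\varphi(t(C))$. On $|z|\le z_0$, we have $|\det(I-z\Delta)|\ge(1-z_0r_0)^{k+1}$, and the entries of $\Delta$ are bounded. Hence $f_C$ is analytic there, $v(z)$ is bounded, and
$$
|f_C(z)|\le c\prod_{a\ge1}|v_a(z)|.
$$

*Step 3: A truncation error free of $d$.* Relist the members of $C$ as $l_0,\dots,l_k$, where $l_0$ is the root $i$. Given $l_0,\dots,l_{a-1}$, choose an already listed member $p_a$ and an unlisted member $l_a$ that maximize $\bar M_{p_al_a}$.

The coordinate of $v(z)$ corresponding to $l_a$ is the $(i,l_a)$ entry of $(I-z\Delta)^{-1}$. Each term in its cofactor expansion contains the entries $zB_{jl}$ along a path in $C$ from $i$ to $l_a$. Such a path has to leave $\{l_0,\dots,l_{a-1}\}$. This coordinate is therefore at most $c\bar M_{p_al_a}$ in absolute value. Summing successively over $l_k,\dots,l_1$, we obtain
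$$
\sum_{C\text{ with root }i}\ \max_{|z|\le z_0}|f_C(z)|\le c\sum_{l_1,\dots,l_k}\prod_{a=1}^k\sum_{b<a}\bar M_{l_bl_a}\le\frac{c\,k!}{(1-\kappa)^k}.
$$
Cauchy's estimate now gives
$$
\Big|\Lambda_k(\varphi)-\frac1n\sum_C\sum_{r\le J}f_{C,r}\Big|\le cz_0^{-J}.
$$
Choose $J$ so that the right-hand side is at most $\tau$.

*Step 4: A formula for the coefficients.* We claim that
$$
f_{C,r}=\sum_{|\omega|=r}\frac1{\omega!}\,\partial_u^\omega\big[(u-B_{CC}^\top u)^\omega\,u^q\big]\Big|_{u=e_0}. \tag{A.6}
$$
Let $\chi$ be smooth and compactly supported on $\mathbb R^{k+1}$. For small real $z$, a change of variables gives
$$
\int\chi(u)\,\frac{\{(I-z\Delta^\top)^{-1}u\}^q}{\det(I-z\Delta)}\,du=\int\chi(u-z\Delta^\top u)\,u^q\,du .
$$
By integration by parts, the $r$-th Taylor coefficient of the right-hand side at $z=0$ is
$$
\sum_{|\omega|=r}\frac{(-1)^r}{\omega!}\int\partial^\omega\chi(u)\,(\Delta^\top u)^\omega u^q\,du
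=\int\chi(u)\sum_{|\omega|=r}\frac1{\omega!}\partial_u^\omega\big[(\Delta^\top u)^\omega u^q\big]\,du .
$$
Since $\chi$ is arbitrary, the polynomials multiplying $\chi$ in the $r$-th coefficients of the two sides agree. Setting $u=e_0$ proves (A.6).

*Step 5: Unbiased estimation.* Given $\varepsilon$ and the regressors outside $C$, the variable $u^\top Y_C$ is affine in $X_C$ with slope $B_{CC}^\top u$. Among the monomials in $X_C$ of degree at most $|\nu|$, only $X_C^\nu$ is not orthogonal to $P_\nu(X_C)$. Therefore, for every $u$,
$$
\mathbb E\Big[\frac{\nu!}{|\nu|!}(u^\top Y_C)^{|\nu|}P_\nu(X_C)\ \Big|\ \varepsilon\Big]=(B_{CC}^\top u)^\nu .
$$
Define
$$
Q(x,y)=\sum_{|\omega|\le J}\ \sum_{\nu\le\omega}\frac{(-1)^{|\nu|}P_\nu(x)}{(\omega-\nu)!\,|\nu|!}\ \partial_u^\omega\big[u^{\omega-\nu+q}(u^\top y)^{|\nu|}\big]\Big|_{u=e_0}.
$$
The binomial expansion of (A.6) shows that $\mathbb E[Q(X_C,Y_C)\mid\varepsilon]=\sum_{r\le J}f_{C,r}$. Together with Step 3, this proves the bias bound.

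Finally, $Q$ is a finite linear combination of terms $y^\mu P_\nu(x)$. Their coefficients are built from $\partial_u^\omega u^{\omega-\nu+q+\mu}$ evaluated at $e_0$. This derivative vanishes unless $\nu_a=\mu_a+q_a$ for all $a\ge1$, so Lemma A.1 applies to every term that is present. The conditional mean of $\hat\Lambda_k(\varphi)$ does not depend on $\varepsilon$, and the variance bound follows. ∎

### A.3 Proof of Theorem 3.1

In both parts of the theorem, Lemma 3.1(iii) shows that each root $i$ has a maximizing block with $k\le K$. Its contribution to $n\Lambda[1]$ is at least $c_\rho e^{L\Psi_i^*}$.

Call a block *bad* if its score is below $\Psi_i^*-\rho$. By Lemma 3.1(i), the bad blocks with root $i$ and $k\le K$ contribute at most $c_Ke^{L(\Psi_i^*-\rho)}$. Choose $L$ so that $c_Ke^{-L\rho}\le\rho c_\rho$. Summing over the roots, we find that the bad blocks account for at most a fraction $\rho$ of $\Lambda[1]$.

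On the other blocks, Lemma 3.1(ii) gives $|t_0-1/\beta_0|\le c\rho$. On all blocks, $\sum_a|t_a|\le2/\underline\beta$. Hence
$$
\Big|\frac{\Lambda[t_0]}{\Lambda[1]}-\frac1{\beta_0}\Big|\le c\rho, \tag{A.7}
$$
where $c$ does not depend on $K$ or $\rho$. In part (ii), the vectors compared in Lemma 3.1(ii) differ in at most $2s+1$ coordinates. Summing over these coordinates gives, in the same way,
$$
\Big|\frac{\Lambda[\mathbf 1^\top t]}{\Lambda[1]}-\frac{1-\alpha_0}{\beta_0}\Big|\le cs\rho. \tag{A.8}
$$

The $0$-blocks alone show that $\Lambda[1]\ge(1-\kappa)/\bar\beta$. Thus, for $\psi=t_0$ or $\psi=\mathbf 1^\top t$,
$$
\Big|\hat r[\psi]-\frac{\Lambda[\psi]}{\Lambda[1]}\Big|\le c\big|\hat\Lambda[\psi]-\Lambda[\psi]\big|+c\big|\hat\Lambda[1]-\Lambda[1]\big| .
$$
By Proposition 3.1, the expectation of the right-hand side is at most $c\rho+c_{K,\rho}(d^{K+1}/n)^{1/2}$. Together with (A.7) and (A.8), this proves the bounds for $\hat\beta$ and $\tilde\alpha$.

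It remains to treat $\hat\alpha$. The conditional mean of (3.1) given $\varepsilon$ is $n^{-1}\sum_i\sum_{j\in\mathcal N(i)}B_{ij}$. A walk from $i$ to a unit outside $\mathcal N(i)$ has more than $R$ steps. This mean therefore differs from $\vartheta_0$ by at most
$$
\frac{\bar\beta\kappa^{R+1}}{1-\kappa}\le\frac cK .
$$
For the variance, apply Lemma A.1 with $k=0$ and $k=1$ to the candidate sets $\mathcal N(i)\setminus\{i\}$. These satisfy Assumption 2.4 with $Rd^R$ in place of $d$. The variance of (3.1) is thus at most $c_Kd^{2R}/n\le c_Kd^{K+1}/n$. The map $(\beta,\vartheta)\mapsto1-\beta/\vartheta$ is Lipschitz on the relevant rectangle, which completes the proof. ∎

## B Proofs of Theorems 4.1 and 2.1

Fix $\ell\ge2$, and put $g=\ell(\ell+1)$. Constants in the proof of Theorem 4.1 may depend on $\ell$. We write $\operatorname{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\operatorname{Hel}$ is a metric that bounds the total variation distance, and that $\operatorname{Hel}^2$ is subadditive over products.

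The first lemma is a standard fact about random permutations.

**Lemma B.1.** For $h\in\{\ell,\ell+1\}$, let $\pi$ be uniform among the permutations of $[g]$ whose cycles all have length $h$. If $|T|\le\ell-1$, the law of $(\pi(i))_{i\in T}$ does not depend on $h$.

*Proof.* Let $\Gamma$ be a directed multigraph with at most $\ell-1$ edges, loops allowed. Count the maps $f$ from its vertices to $[g]$ such that $f(b)=\pi(f(a))$ for every edge $a\to b$.

Such a map exists exactly when, on each cycle of the underlying undirected multigraph, the number of forward edges minus the number of backward edges is divisible by $h$. In that case, there are $g$ choices for each component. The difference is at most $\ell-1$ in absolute value, so it is divisible by $h$ only if it is zero. The count thus depends on neither $\pi$ nor $h$.

By Möbius inversion over partitions of the vertices, the number of injective maps of this kind is a fixed linear combination of the counts for quotients of $\Gamma$. It does not depend on $\pi$ or $h$ either. The law of $\pi$ is invariant under relabeling. Hence the probability that $\pi$ contains a specified copy of $\Gamma$ is this number divided by the total number of injections. ∎

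**Lemma B.2.** Let $v$ be a product probability measure on $g$ coordinates. Let $f,f'\ge p_*>0$ be densities with respect to $v$ that have the same marginals on every set of $\ell-1$ coordinates. Draw an array of $N$ independent rows from $f$, and permute its $g$ columns internally by independent uniform permutations. Denote the resulting law by $\mathbb Q_f$. Then
$$
\operatorname{Hel}^2(\mathbb Q_f,\mathbb Q_{f'})\le c_{\ell,p_*}N^{2-\ell}\|f-f'\|^2_{L^2(v)} .
$$

*Proof.* Change the law of the rows from $f$ to $f'$ one row at a time. By the triangle inequality, it suffices to show that each change has squared distance at most $cN^{-\ell}\|f-f'\|^2$.

Each of the $N-1$ unchanged rows can be generated from $v$ with probability $p_*$, and from a residual law otherwise. Reveal which rows come from a residual law, together with their values and their positions after the permutations. This information has the same law before and after the change, and revealing it cannot reduce the distance.

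There remain $m$ rows, including the changed one, where $m-1\sim\operatorname{Bin}(N-1,p_*)$. Before the change, the conditional density of their permuted entries $(z_{ja})$ with respect to $v^{\otimes m}$ is
$$
\bar f=m^{-g}\sum_{(j_1,\dots,j_g)\in[m]^g}f(z_{j_11},\dots,z_{j_gg}).
$$
After the change, it is the analogous average $\bar f'$. Both are at least $p_*$.

Under $v$, the function $f-f'$ has conditional mean zero given any $\ell-1$ coordinates. Two terms of $\bar f-\bar f'$ are therefore orthogonal unless their index vectors agree in at least $\ell$ places. The fraction of such pairs is at most $\binom g\ell m^{-\ell}$. Hence
$$
\operatorname{Hel}^2(\bar f,\bar f')\le\frac{\|\bar f-\bar f'\|^2}{4p_*}\le\binom g\ell\frac{\|f-f'\|^2}{4p_*m^\ell}.
$$
Finally, we average over $m$, using
$$
\mathbb E\,m^{-\ell}\le\mathbb E\frac{\ell!}{m(m+1)\cdots(m+\ell-1)}\le\frac{\ell!}{(Np_*)^\ell}.
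$$
The last inequality follows by rewriting each summand as a multiple of a $\operatorname{Bin}(N-1+\ell,p_*)$ probability. ∎

**Proof of Theorem 4.1.**

*Step 1: The errors.* Let the $e_i$ be IID with logistic density
$$
\phi(x)=\frac{\lambda e^{-\lambda|x|}}{(1+e^{-\lambda|x|})^2},
$$
where $\lambda$ is so large that $\mathbb E\exp(\bar\beta|e_i|/\sigma)\le2$. Fix $\zeta>0$ with $3\zeta<1$ and $3\lambda\zeta<a_0$.

Let $S$ be a square matrix of dimension less than $2g$ with $\|S-I\|_1\le\zeta$. The pair $(X,S^{-1}(X+e))$ has density
$$
p_S(x,y)=\det S\,\prod_i\phi((Sy)_i-x_i)
$$
with respect to $F$ in each $x_i$ and Lebesgue measure in $y$. Put
$$
E_\pm(x,y)=\exp\{-\lambda\|y-x\|_1\pm\lambda\zeta\|y\|_1\}.
$$
Then $c^{-1}E_-\le p_S\le cE_+$. The derivatives of $\log\phi$ of each positive order are bounded. Therefore, all derivatives of $p_S$ of order at most $\ell$ in the entries of $S$ are bounded by $c(1+\|y\|_1)^\ell E_+$.

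Let $v$ be the probability density proportional to $E_-$. It is a product over units. For some $p_*>0$,
$$
p_S\ge p_*v,\qquad \int\frac{(1+\|y\|_1)^{2\ell}E_+^2}{v}<\infty. \tag{B.1}
$$
The integral is finite because $\|y\|_1\le\|y-x\|_1+\|x\|_1$ and by the choice of $\zeta$.

*Step 2: One group.* Let $\delta_0>0$ be a small constant, let $\delta\in\{0,\delta_0\}$, and let $0<\eta\le\delta_0/(4g)$. Under hypothesis $h\in\{\ell,\ell+1\}$, draw $\pi$ as in Lemma B.1. Let $\Pi$ be the permutation matrix with $\Pi_{i\pi(i)}=1$, and set
$$
S=(I-\eta\Pi)^{-1}-\frac\delta g\mathbf 1\mathbf 1^\top=\frac1{1-\eta^h}\sum_{r=0}^{h-1}\eta^r\Pi^r-\frac\delta g\mathbf 1\mathbf 1^\top .
$$
All diagonal entries of $S$ equal $b_h=(1-\eta^h)^{-1}-\delta/g$. All its row and column sums equal $b_*=(1-\eta)^{-1}-\delta$. With $\beta^\circ=(\underline\beta+\bar\beta)/2$, define
$$
\alpha_h=1-b_*/b_h,\qquad\beta_h=\beta^\circ/b_h,\qquad I-\alpha_hG=S/b_h,\qquad\varepsilon_i=\beta_he_i .
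$$

If $\delta=0$, the off-diagonal entries of $S$ are nonnegative, and $h-1\le\ell$ of them are positive in each row. Then $\alpha_h<0$, and each unit has at most $\ell$ peers. If $\delta=\delta_0$, all off-diagonal entries are negative, and $\alpha_h>0$.

In both cases, $G$ is doubly stochastic with zero diagonal, so $\|\bar M\|_1=(1-|\alpha_h|)^{-1}$. For sufficiently small $\delta_0$, Assumptions 2.2 and 2.3 hold, and $\|S-I\|_1\le\zeta$. Moreover, each of $|b_\ell-b_{\ell+1}|$, $|\alpha_\ell-\alpha_{\ell+1}|$ and $|\beta_\ell-\beta_{\ell+1}|$ lies between $c^{-1}\eta^\ell$ and $c\eta^\ell$.

The SAR model now reads $S(Y/\beta^\circ)=X+e$. Let $p_h$ be the average of $p_S$ over $\pi$ under hypothesis $h$. By considering $\mathbf 1$ and its orthogonal complement separately, we find that
$$
S^{-1}=I-\eta\Pi+\frac{b_*^{-1}-1+\eta}{g}\mathbf 1\mathbf 1^\top .
$$
Thus $Y_i$ depends on $(\pi,h)$ only through $\pi(i)$. By Lemma B.1, $p_\ell$ and $p_{\ell+1}$ have the same marginals on any $\ell-1$ units.

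Next, $S$ is a smooth function of $\eta\Pi$. The $r$-th derivative of $p_S$ in $\eta$ at zero is therefore a polynomial of degree at most $r$ in the entries of $\Pi$. For $r<\ell$, Lemma B.1 shows that its average is the same under both hypotheses. Taylor's theorem and (B.1) give
$$
\int\frac{(p_\ell-p_{\ell+1})^2}{v}\le c\eta^{2\ell}. \tag{B.2}
$$

*Step 3: Hiding the groups.* Let $N=\lfloor d/(2g)\rfloor\ge1$. Since $n>d$, we have $\lfloor n/g\rfloor-1\ge N$. Divide $g(\lfloor n/g\rfloor-1)$ of the units into clusters of sizes $gN'$, where $N\le N'<2N$ may vary across clusters. The remaining units, between $g$ and $2g-1$ in number, form a final cluster.

Let $\mathcal U$ contain all within-cluster pairs, and let $G^{\mathrm{obs}}$ put equal weights on them. Assumption 2.4 holds, and neither object depends on $h$.

Split each cluster of the first kind into $g$ layers of $N'$ units. Using independent uniform permutations of the layers, form $N'$ groups with one unit from each layer. Give the groups independent networks as in Step 2. The data of the cluster then have law $\mathbb Q_f$ with $f=p_h/v$. By Lemma B.2, (B.1) and (B.2), the squared Hellinger distance between the hypotheses in this cluster is at most
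$$
c\eta^{2\ell}(N')^{2-\ell}\le c\eta^{2\ell}N'N^{1-\ell}.
$$

In the final cluster, let $G$ be a fixed directed cycle, and use the same $\alpha_h$, $\beta_h$ and error law. The density of the data is $p_S$ with $S=b_h(I-\alpha_hG)$. For small $\delta_0$, these two matrices satisfy $\|S-I\|_1\le\zeta$, and they differ by $O(\eta^\ell)$. By Step 1, this cluster contributes at most $c\eta^{2\ell}$.

*Step 4: Conclusion.* We have constructed two mixtures of admissible models, with parameters $(\alpha_\ell,\beta_\ell)$ and $(\alpha_{\ell+1},\beta_{\ell+1})$. The clusters are independent and $N\ge d/(4g)$. The squared Hellinger distance between the mixtures is therefore at most
$$
c\eta^{2\ell}(1+nd^{1-\ell}).
$$
Choose $\eta^\ell$ to be a sufficiently small constant times $\min\{1,(d^{\ell-1}/n)^{1/2}\}$. The total variation distance is then at most $1/2$. Consequently, every estimator satisfies
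$$
\mathbb E_\ell|\hat\alpha-\alpha_\ell|+\mathbb E_{\ell+1}|\hat\alpha-\alpha_{\ell+1}|\ge\tfrac12|\alpha_\ell-\alpha_{\ell+1}|\ge c\eta^\ell ,
$$
and the same argument applies to $\beta_0$. The worst-case risk is at least the risk under either mixture. Taking $\delta=0$ gives the bound for $\mathcal P_n(d,\ell)$, and taking $\delta=\delta_0$ gives the bound for positive interaction effects. ∎

**Proof of Theorem 2.1.**

(i) If $\log d_n=o(\log n)$, then $d_n^{K+1}=o(n)$ for every $K$. Theorem 3.1(i) gives $\limsup\mathcal R_n(d_n)\le c/K$ for every $K$. Otherwise, $d_n\ge n^\gamma$ along a subsequence for some $\gamma>0$. Theorem 4.1 with $\ell>1+1/\gamma$ bounds the risk away from zero along this subsequence.

(ii) The lower bound follows from the same choice of $\ell$. If $\gamma<1/3$, take $K=\lceil1/\gamma\rceil-2$ in Theorem 3.1(i), so that $\gamma(K+1)<1$ and $1/K\le3\gamma$. If $\gamma\ge1/3$, the upper bound follows from the boundedness of the parameter space.

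(iii) For sufficiency, let $n\to\infty$ and then $\rho\to0$ in Theorem 3.1(ii). For necessity, apply Theorem 4.1 with $\ell=s$ along a subsequence on which $d_n^{s-1}/n$ is bounded away from zero.

(iv) Theorem 4.1 with $\ell=2$ gives $\sqrt n\,\mathcal R_n(d_n,2)\ge c\sqrt{d_n}$ for large $n$. ∎
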